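\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{tikz}

\renewcommand{\phi}{\varphi}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\C}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\MM}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\localK}{\mathcal L_K^{\mathsf{loc}}}
\newcommand{\glocalD}{\mathcal L_D^{\mathsf{gloc}}}
\newcommand{\EK}{\mathsf E}
\newcommand{\CK}{\mathsf C}
\newcommand{\Cit}{\mathsf C^{\omega}}
\newcommand{\Cfp}{\mathsf C^{\nu}}
\newcommand{\RK}{\mathsf R}
\newcommand{\live}{\mathsf{live}}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
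\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Translating Three-valued Common Knowledge\\ for Impure Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On impure simplicial complexes, where agents may have crashed, an epistemic formula can be true, false, or undefined. Van Ditmarsch, Kuznets, and Randrianomentsoa translated this three-valued semantics into a two-valued one, for individual and distributed knowledge. We show that their result does not extend to common knowledge, read either as iterated mutual knowledge or as a greatest fixed point. Let there be at least three agents, and let the group be the live agents or a fixed proper subset of the agents with at least two members. Then there is no translation into any two-valued language with finitely many relational modalities, whatever their arities, and whichever isomorphism-invariant, valuation-independent relations interpret them. For bounded arity, translating all formulas of size at most~$n$ takes $2^{\Theta(n)}$ modalities. The countermodels are countable. They can be taken finite if the target language is bisimulation invariant, as the usual logic of common and distributed knowledge is. For all remaining groups finitely many relational modalities suffice. For every group a single non-relational operator, relativized common knowledge, restores the translation.
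\end{abstract}

\section{Introduction}

A simplicial complex describes the global states of a distributed system, and it is impure if some agents are dead in some of these states. A two-valued epistemic semantics must give a truth value to statements about the knowledge of a dead agent. A three-valued semantics leaves them undefined. Van Ditmarsch, Kuznets, and Randrianomentsoa~\cite{source} connected the two: for every formula~$\phi$ with individual or distributed knowledge, there are two-valued formulas with the same modalities saying that $\phi$ is defined and that $\phi$ is true. The standard group modality missing from their language is common knowledge.

\emph{We show that the translation breaks down at common knowledge. Apart from some exceptional groups of agents, which we determine, it cannot be repaired by adding finitely many accessibility relations to the two-valued semantics, as long as these are determined by the complex up to isomorphism.}

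We first review related work, then illustrate the difficulty, and then state the results with their assumptions.

\paragraph*{Survey of the literature}
The three-valued semantics is due to van Ditmarsch and Kuznets~\cite{deadalive} and was axiomatized in~\cite{axiomatization}. A two-valued semantics for impure complexes is due to Goubault, Ledent, and Rajsbaum~\cite{kb4}. Besides the translation in~\cite{source}, related work includes a many-sorted logic~\cite{manysorted}, a term-modal logic~\cite{yang}, and a Hennessy--Milner theorem for the three-valued semantics~\cite{bisim}. The last paper also shows that the three-valued language cannot in general express that a formula is undefined. We are not aware of earlier translation results, positive or negative, for three-valued common knowledge on complexes.

Common knowledge is classically defined by iterating mutual knowledge, or as a greatest fixed point, governed by the fixed-point axiom and the induction rule~\cite{halpernmoses,fhmv}. That these views can come apart outside the classical setting was stressed by Barwise~\cite{barwise}. Under crash failures the relevant group usually consists of the agents that have not failed, and so varies with the state~\cite{dworkmoses}. Common knowledge on pure complexes is treated in~\cite{ksc}.

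The closest negative results concern Kripke models. The logic of common knowledge is not closed under relativization~\cite{bms}, and the binary operator of relativized common knowledge is strictly more expressive than common knowledge~\cite{lcc}. These results separate particular languages, and they relativize to formulas that depend on the valuation. Here the relativization comes from undefinedness, which depends on the complex only, so each single instance \emph{can} be captured by an accessibility relation. We have to exclude all finite choices of such relations at once. In this respect our theorem resembles the theorem of Rabinovich and Maoz~\cite{rabmaoz} that $\mathrm{CTL}^*$ has no finite basis of modalities, although our relations need not be definable in any logic.

\paragraph*{Informal examples}
Consider Fig.~\ref{fig}.i. The variable $p_c$ is true in triangle~$X$, false in triangle~$Y$, and undefined in the three edges between them, where $c$ is dead. Write $\EK\phi$ for $K_a\phi\land K_b\phi$. Each of the three edges has a vertex whose agent knows that $c$ is dead. Hence $\EK p_c$ is undefined in these edges, and so is every $\EK^n p_c$. It follows that every $\EK^n p_c$ is true in~$X$, although a chain of $a$- and $b$-steps leads from $X$ to~$Y$. The induction rule also makes $p_c$ common knowledge in~$X$, because $p_c\to\EK p_c$ is nowhere false.

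\begin{figure}[ht]
\centering
\begin{tabular}{c@{\qquad}c}
i & ii\\
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1pt}]
\fill[gray!25] (0,0)--(1.4,0)--(.7,1.2)--cycle;
\fill[gray!25] (5,0)--(6.4,0)--(5.7,1.2)--cycle;
\node[v] (b0) at (0,0) {$b$}; \node[v] (a0) at (1.4,0) {$a$};
\node[v] (c0) at (.7,1.2) {$1_c$};
\node[v] (b1) at (2.6,0) {$b$}; \node[v] (a1) at (3.8,0) {$a$};
\node[v] (b2) at (5,0) {$b$}; \node[v] (a2) at (6.4,0) {$a$};
\node[v] (c2) at (5.7,1.2) {$0_c$};
\node at (.7,.42) {$X$}; \node at (5.7,.42) {$Y$};
\draw (a0)--(c0)--(b0)--(a0)--(b1)--(a1)--(b2)--(a2)--(c2)--(b2);
\end{tikzpicture}
&
\begin{tikzpicture}[v/.style={circle,fill=white,inner sep=1pt}]
\fill[gray!25] (0,0)--(1.4,0)--(.7,1.2)--cycle;
\fill[gray!25] (2.6,0)--(4,0)--(3.3,1.2)--cycle;
\node[v] (b0) at (0,0) {$b$}; \node[v] (a0) at (1.4,0) {$a$};
\node[v] (c0) at (.7,1.2) {$1_c$};
\node[v] (b2) at (2.6,0) {$b$}; \node[v] (a2) at (4,0) {$a$};
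\node[v] (c2) at (3.3,1.2) {$0_c$};
\node at (.7,.42) {$X$}; \node at (3.3,.42) {$Y$};
\draw (a0)--(c0)--(b0)--(a0)--(b2)--(a2)--(c2)--(b2);
\end{tikzpicture}
\end{tabular}
\caption{Two impure models. The labels $1_c$ and $0_c$ give the value of $p_c$.}
\label{fig}
\end{figure}

In Fig.~\ref{fig}.ii the induction rule gives the same verdict, but $\EK p_c$ is false in the middle edge, so $\EK^2p_c$ is false in~$X$. The two classical definitions thus yield different three-valued operators. Our lower bound uses only situations like the first one, where they agree.

For Fig.~\ref{fig}.i a two-valued repair is easy: add a modality for reachability through states where $c$ is alive. Other formulas have other domains of definition, however. The question is whether finitely many repairs, combined and nested at will, can cover them all.

\paragraph*{Our results}
Call a group \emph{critical} if it is a fixed set $B$ with $2\le|B|<|A|$, where $A$ is the set of all agents, or if it is the group of live agents and $|A|\ge3$. A \emph{relational modality} is a diamond of any arity whose accessibility relation depends only on the colored complex and is invariant under isomorphism.

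For a critical group and a fixed bound on the arity, $2^{\Omega(n)}$ relational modalities are needed to express common knowledge of all formulas of size at most~$n$ (Theorem~\ref{thm:main}). No bound on the size of the translations is assumed. The theorem applies to iterated mutual knowledge, and to every operator satisfying the fixed-point axiom, the induction rule, and a definability condition. It holds even if the translation only has to be correct in states where all agents are alive. It uses countable models in general, and finite models for bisimulation-invariant target languages.

For the iterated and the greatest-fixed-point operators the theorem is sharp in three respects. First, $2^{O(n)}$ unary relational modalities suffice. Second, finitely many suffice if the group is not critical. Third, the translation of~\cite{source} does extend once relativized common knowledge is admitted.

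\paragraph*{Overview}
Sections~\ref{sec:three} and~\ref{sec:two} introduce the three- and two-valued semantics. Section~\ref{sec:upper} contains the translations and Sect.~\ref{sec:lower} the lower bound. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Three-valued common knowledge for impure complexes}\label{sec:three}

Fix a finite set $A$ of agents with $|A|\ge2$ and pairwise disjoint, non-empty, countable sets $P_a$ of \emph{local atoms}, for $a\in A$. The \emph{global atom}~$a$ says that $a$ is alive.

\begin{definition}[Languages]
The language $\glocalD$ has the grammar
\[\phi::=a\mid p_a\mid\neg\phi\mid(\phi\land\phi)\mid\hD_B\phi\qquad(a\in A,\ p_a\in P_a,\ B\subseteq A).\]
We put $\hK_a:=\hD_{\{a\}}$ and $K_a:=\neg\hK_a\neg$, and abbreviate the other connectives as usual. The fragment $\localK$ has only local atoms and the modalities~$\hK_a$. The \emph{size} of a formula is its number of occurrences of atoms and primitive operators.
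\end{definition}

\begin{definition}[Simplicial models]
A \emph{frame} $(C,\chi)$ consists of a non-empty family $C$ of non-empty finite sets of vertices, closed under non-empty subsets, and a coloring $\chi$ of the vertices by agents that is injective on each member of~$C$. The maximal members of $C$ are its \emph{facets} and form the set~$\FF(C)$. A facet $X$ is \emph{full} if $\chi(X)=A$. A \emph{model} $\C=(C,\chi,\ell)$ adds a set $\ell(v)\subseteq P_{\chi(v)}$ for each vertex~$v$. We put $\ell(X):=\bigcup_{v\in X}\ell(v)$.
\end{definition}

As in~\cite{source}, complexes may be infinite. We use the facet-semantics of that paper, which is the one translated there, and present its connectives as operations.

\begin{definition}[Three-valued semantics]
A \emph{proposition} in a model is a partial function $f$ from facets to $\{\text{true},\text{false}\}$. It is \emph{valid} if it is nowhere false.
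\begin{compactitem}
\item The atom $a$ is defined everywhere, and is true in $X$ iff $a\in\chi(X)$.
\item The atom $p_a$ is defined in $X$ iff $a\in\chi(X)$, and is true in $X$ iff $p_a\in\ell(X)$.
\item $\neg f$ has domain $\dom f$, and $f\land f'$ has domain $\dom f\cap\dom f'$. Their values there are classical.
\item $\hD_Bf$ is defined in $X$ iff $B\subseteq\chi(X\cap Y)$ for some $Y\in\dom f$. It is true in $X$ iff $f$ is true in some such~$Y$.
\end{compactitem}
We identify a formula with the proposition it denotes. An \emph{operator} is any rule that, in each model, maps propositions to propositions.
\end{definition}

\begin{definition}[Groups and mutual knowledge]
A \emph{group} $\Gamma$ is a non-empty set $B\subseteq A$ or the symbol~$\live$. Its members in a facet $X$ are $\Gamma(X):=B$ and $\Gamma(X):=\chi(X)$, respectively. The group is \emph{critical} if $\Gamma=B$ with $2\le|B|<|A|$, or $\Gamma=\live$ and $|A|\ge3$.

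\emph{Mutual knowledge} $\EK f$ has in $X$ the value of $\bigwedge_{a\in\Gamma(X)}K_af$, and is undefined in $X$ if this conjunction is. A proposition $f$ is \emph{closed} if $\dom\EK f=\dom f$.
\end{definition}

From now on $\Gamma$ is fixed and omitted from the notation. A \emph{$\Gamma$-vertex} is a vertex with color in~$B$ if $\Gamma=B$, and any vertex if $\Gamma=\live$. Facets are \emph{neighbors} if they share a $\Gamma$-vertex. A \emph{path} is a sequence of one or more facets in which consecutive ones are neighbors. A facet $X\in U$ is \emph{$f$-safe in~$U$} if no path inside $U$ leads from $X$ to a facet where $f$ is false.

\begin{lemma}\label{lem:E}
Let $f$ be a proposition.
\begin{compactenum}
\item $\EK f$ is defined in $X$ iff $\Gamma(X)\subseteq\chi(X)$ and every $\Gamma$-vertex of $X$ lies in a facet from $\dom f$. In that case $X$ is its own neighbor, and $\EK f$ is false in $X$ iff $f$ is false in a neighbor of~$X$.
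\item $\EK f$ is closed.
\item If $f$ is closed and $X\in\dom f$, then all $\EK^nf$ with $n\ge1$ are true in $X$ iff $X$ is $f$-safe in $\dom f$.
\end{compactenum}
\end{lemma}
\begin{proof}
Item~1 unfolds the definitions. It shows that $\dom\EK f$ depends only on $\dom f$.

For item~2, if $X\in\dom\EK f$, then $X$ itself witnesses $X\in\dom\EK^2f$. If $X\in\dom\EK^2f$, then $\Gamma(X)\subseteq\chi(X)$, and each $\Gamma$-vertex of $X$ lies in a facet from $\dom\EK f$, hence in one from $\dom f$.

For item~3, all $\EK^nf$ have domain $\dom f$. By induction, $\EK^nf$ is false in $X$ iff a path of $n$ steps inside $\dom f$ leads from $X$ to a facet where $f$ is false. A path of no steps can be lengthened by repeating~$X$.
\end{proof}

\begin{definition}[Common knowledge]\label{def:ck}
\emph{Iterated common knowledge} $\Cit f$ has the common domain of the propositions $\EK^nf$, $n\ge1$, and is true where all of them are true. \emph{Fixed-point common knowledge} $\Cfp f$ is the proposition with the largest truth set among those $x$ with $\dom x=\dom(f\land\EK f)$ for which $x\leftrightarrow\EK(f\land x)$ is valid. The language $\LL_\Gamma$ extends $\glocalD$ by $\EK$, $\Cit$, and~$\Cfp$.
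\end{definition}

\begin{lemma}\label{lem:paths}
$\Cfp f$ exists and is true exactly in the facets that are $f$-safe in $\dom(f\land\EK f)$. Moreover, $\Cit f=\Cfp\EK f$.
\end{lemma}
\begin{proof}
Let $U=\dom(f\land\EK f)$ and $\dom x=U$. By Lemma~\ref{lem:E}.1, $\EK(f\land x)$ is defined throughout~$U$. It is true in $X\in U$ iff $f$ and $x$ are true in all neighbors of $X$ in~$U$, and these include~$X$. So every solution $x$ is true only in $f$-safe facets, and the $x$ that is true in exactly those is a solution. The second claim follows by applying Lemma~\ref{lem:E}.3 to the closed proposition~$\EK f$.
\end{proof}

By induction, every formula of $\LL_\Gamma$ is defined in every full facet.

The lower bound should not depend on the details of Definition~\ref{def:ck}. It will use only the following property, which concerns the case where iterating $\EK$ does not change what is defined.

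\begin{definition}[Orthodox operators]
An operator $\CK$ is \emph{orthodox} if, in every model, for every closed $f$ and $X\in\dom f$, the proposition $\CK f$ is true in $X$ iff all $\EK^nf$ with $n\ge1$ are true in~$X$.
\end{definition}

\begin{proposition}\label{prop:laws}
The operators $\Cit$ and $\Cfp$ are orthodox. So is every operator $\CK$ that satisfies the following laws, as $\Cfp$ does, in every model and for all propositions $f,f'$:
\begin{compactdesc}
\item[(Def)] $\CK f$ is defined wherever $f\land\EK f$ is;
\item[(Fix)] $\CK f\to\EK(f\land\CK f)$ is valid;
\item[(Ind)] if $\dom f'=\dom f$ and $f'\to\EK(f'\land f)$ is valid, then $f'\to\CK f$ is valid.
\end{compactdesc}
\end{proposition}
\begin{proof}
$\Cit$ is orthodox by definition, and $\Cfp$ satisfies (Def) and (Fix) by definition. Under the hypothesis of (Ind), $\EK(f'\land f)$ is defined throughout $U=\dom(f\land\EK f)$. If $f'$ is true in $X\in U$, then $f'$ and $f$ are therefore true in all neighbors of $X$ in~$U$. By induction on paths, $X$ is $f$-safe in~$U$. So $\Cfp$ satisfies~(Ind).

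Now let $\CK$ satisfy the three laws and let $f$ be closed with domain~$U$. By (Def), both $f\land\CK f$ and $\EK(f\land\CK f)$ have domain~$U$. If $\CK f$ is true in $X\in U$, then by (Fix) $f$ and $\CK f$ are true in all neighbors of $X$ in~$U$, so $X$ is $f$-safe in~$U$. Conversely, let $f'$ have domain $U$ and be true exactly in the $f$-safe facets. Then $f'\to\EK(f'\land f)$ is valid. By (Ind) and (Def), $\CK f$ is true in every $f$-safe facet. Lemma~\ref{lem:E}.3 completes the proof.
\end{proof}

\section{Two-valued relational semantics for impure complexes}\label{sec:two}

In the two-valued semantics of~\cite{source}, $\hD_B$ is the ordinary diamond of the relation $B\subseteq\chi(X\cap Y)$. We allow arbitrary relations of arbitrary arity, as in the general form of Kripke semantics~\cite{bdrv}.

\begin{definition}[Relational modalities]
A \emph{relational modality} $\Diamond$ of arity $m\ge1$ assigns to each frame a relation $R_\Diamond\subseteq\FF(C)^{m+1}$, in such a way that color-preserving isomorphisms of frames preserve these relations. For a set $\MM$ of relational modalities, $\LL(\MM)$ is built from $\top$ and the global and local atoms by $\neg$, $\land$, and the members of~$\MM$. Its two-valued semantics is classical for $\top,\neg,\land$, and
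\[
\begin{array}{lcl}
\C,X\Vdash a&\text{iff}&a\in\chi(X);\\
\C,X\Vdash p_a&\text{iff}&p_a\in\ell(X);\\
\C,X\Vdash\Diamond(\theta_1,\dots,\theta_m)&\text{iff}&\text{some }(X,X_1,\dots,X_m)\in R_\Diamond\text{ has }\C,X_j\Vdash\theta_j\text{ for all }j.
\end{array}
\]
\end{definition}

Examples are the duals of two-valued individual, distributed, common, and common distributed knowledge. So are graded modalities, and the diamonds of regular programs whose tests have no local atoms. The relations need not be definable or computable.

A \emph{bisimulation} relates facets of two models that agree on $\chi$ and~$\ell$, and satisfies the forth and back conditions for each of the relations $B\subseteq\chi(X\cap Y)$, $B\subseteq A$. A language is \emph{bisimulation invariant} if related facets always satisfy the same formulas. Invariance under the bisimulations of~\cite{bisim}, which concern singletons $B$ only, implies invariance in this sense.

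We also use the following variant of the dual of \emph{relativized common knowledge}~\cite{lcc}:
\[
\C,X\Vdash\RK(\alpha,\beta)\quad\text{iff}\quad\text{some path from $X$ satisfies $\alpha$ in all its facets and $\beta$ in its last one.}
\]
Thus $\RK(\top,\cdot)$ is the dual of ordinary, reflexive common knowledge.

\section{Translating three-valued common knowledge}\label{sec:upper}

A formula $\phi$ \emph{translates into} a two-valued language if that language has formulas $\phi^{\bowtie}$ and $\phi^\sharp$ such that, for all models $\C$ and facets~$X$,
\begin{equation}\label{eq:trans}
\phi\text{ is defined in }X\iff\C,X\Vdash\phi^{\bowtie},\qquad
\phi\text{ is true in }X\iff\C,X\Vdash\phi^\sharp.
\end{equation}

\begin{definition}[Translations]
Let $\iota_a$ express $a\in\Gamma(X)$: it is $\top$ or $\neg\top$ for a fixed group, and the atom $a$ for~$\live$. Put
\[
\begin{array}{r@{\;:=\;}l@{\qquad}r@{\;:=\;}l}
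a^{\bowtie}&\top & a^\sharp&a\\
p_a^{\bowtie}&a & p_a^\sharp&p_a\\
(\neg\phi)^{\bowtie}&\phi^{\bowtie} & (\neg\phi)^\sharp&\phi^{\bowtie}\land\neg\phi^\sharp\\
(\phi\land\psi)^{\bowtie}&\phi^{\bowtie}\land\psi^{\bowtie} & (\phi\land\psi)^\sharp&\phi^\sharp\land\psi^\sharp\\
(\hD_B\phi)^{\bowtie}&\hD_B\phi^{\bowtie} & (\hD_B\phi)^\sharp&\hD_B\phi^\sharp\\[1ex]
(\EK\phi)^{\bowtie}&\bigwedge_{a\in A}(\iota_a\to(K_a\phi)^{\bowtie}) & (\EK\phi)^\sharp&\bigwedge_{a\in A}(\iota_a\to(K_a\phi)^\sharp)\\
(\Cfp\phi)^{\bowtie}&\phi^{\bowtie}\land(\EK\phi)^{\bowtie} & (\Cfp\phi)^\sharp&(\Cfp\phi)^{\bowtie}\land\neg\RK\bigl((\Cfp\phi)^{\bowtie},\neg\phi^\sharp\bigr)
\end{array}
\]
and translate $\Cit\phi$ as $\Cfp\EK\phi$.
\end{definition}

The first five lines are the translation of~\cite[Sect.~4]{source}, with $a$ written for the equivalent~$\hK_a\top$.

\begin{proposition}\label{prop:rck}
These translations satisfy~\eqref{eq:trans} for every $\phi\in\LL_\Gamma$.
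\end{proposition}
\begin{proof}
Use induction on~$\phi$. The first six lines restate the semantic clauses. The last line and the treatment of $\Cit$ restate Lemma~\ref{lem:paths}, since $\neg\phi^\sharp$ expresses falsity wherever $\phi$ is defined.
\end{proof}

\begin{corollary}\label{cor:upper}
For each $n$, all formulas of $\LL_\Gamma$ of size at most $n$ translate into a bisimulation-invariant language with $2^{O(n)}$ unary relational modalities, where the constant depends on~$A$. If $\Gamma$ is not critical, one finite set of such modalities serves for all~$n$.
\end{corollary}
\begin{proof}
The first argument $\alpha$ of each occurrence of $\RK$ in a translation contains neither local atoms nor~$\RK$. Hence $\RK(\alpha,\cdot)$ is a unary relational modality. Bisimulations preserve~$\alpha$, and so they match paths of $\alpha$-facets. Here $\alpha$ is $(\Cfp\psi)^{\bowtie}$ or $(\Cfp\EK\psi)^{\bowtie}$ for a subformula~$\psi$, and it does not change if the local atoms of each agent are identified in~$\psi$. After this identification there are $2^{O(n)}$ formulas $\psi$ of size at most~$n$. Take the resulting modalities together with all~$\hD_B$.

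There are three non-critical cases. If $\Gamma=\{a\}$, then $\RK(\alpha,\beta)$ is equivalent to $\alpha\land(\beta\lor\hK_a(\alpha\land\beta))$. If $\Gamma=A$, every $(\Cfp\psi)^{\bowtie}$ holds exactly in the full facets, so one $\alpha$ suffices. If $\Gamma=\live$ and $|A|=2$, every facet that is not full is an isolated vertex. A path then either consists of full facets or is constant, so it cannot leave the domain of a formula, and $\RK(\top,\cdot)$ suffices.
\end{proof}

\section{A lower bound on the number of modalities}\label{sec:lower}

Our main result says that for critical groups the exponential bound cannot be avoided.

\begin{theorem}\label{thm:main}
For every $r\ge1$ there are $\varepsilon>0$ and $n_0$ with the following property. Let $\Gamma$ be critical, let $\CK$ be orthodox, let $n\ge n_0$, and let $\MM$ be a set of at most $2^{\varepsilon n}$ relational modalities of arity at most~$r$. Then there is $\phi\in\localK$ of size at most $n$ such that, for every $\theta\in\LL(\MM)$, the equivalence
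\[
\CK\phi\text{ is true in }X\iff\C,X\Vdash\theta
\]
fails in some full facet $X$ of some countable model~$\C$. If $\LL(\MM)$ is bisimulation invariant, $\C$ can be taken finite.
\end{theorem}

We encode graphs with $k$ kinds of arcs as complexes. For each set $I$ of kinds, a formula of size $O(k)$ will be defined on exactly the arcs with kinds in~$I$, so that common knowledge of it expresses reachability along these arcs. On a homogeneous tree, an invariant relation is described by sets of tuples of words. We show that each such set is essential for only a few~$I$. For any remaining~$I$, we construct a valuation on which no formula can tell a distant target from an unreachable one.

\paragraph*{Encoding graphs}
If $\Gamma=B$, choose distinct $a,b\in B$ and $c\notin B$. If $\Gamma=\live$, choose any three agents $a,b,c$ and put $B:=\{a,b\}$. Let $\kappa(j)$ be $a$, $c$, $b$ for $j\equiv0,1,2\pmod3$, respectively. Write $[k]:=\{1,\dots,k\}$.

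For $I\subseteq[k]$, let $\pi_I$ be the sequence obtained from $0,1,\dots,k+2$ by replacing the step $i,i+1$ with the zigzag $i,i+1,i,i+1$, for each $i\in I$. For example, if $k=2$, then $\pi_{\{1\}}=(0,1,2,1,2,3,4)$. Zigzag paths are a standard device in the theory of graph homomorphisms~\cite{hellnesetril}. If $\pi_I=(j_0,\dots,j_m)$, put
\[
\tau_I:=\hK_{\kappa(j_0)}\cdots\hK_{\kappa(j_{m-1})}\neg(p_{\kappa(j_m)}\land\neg p_{\kappa(j_m)}),
\qquad\phi_I:=\neg p_b\land\tau_I.
\]
The formula $\phi_I$ belongs to $\localK$ and has size $k+2|I|+10$.

\begin{definition}[The model of a graph]
A \emph{$k$-graph} $H$ is a directed graph without loops, possibly with parallel arcs, in which every arc has a \emph{kind} in~$[k]$. The frame $F(H)$ has the following facets.
\begin{compactitem}
\item Each node $u$ of $H$ is a $b$-vertex. It lies in a full facet $X_u$ whose other vertices are new.
\item Each arc $e$ from $u$ to $v$ has a new $a$-vertex $z_e$ and two \emph{connecting facets} with color set~$B$. One contains $u$ and $z_e$, the other $z_e$ and~$v$. Any further vertices of either facet are new.
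\item Each arc $e$ of kind $i$ has a \emph{tail}, which is a simple path of $k+4$ edges that starts in $z_e$ and otherwise has new vertices. The successive vertices of the tail are assigned the \emph{depths} listed in~$\pi_{\{i\}}$. A vertex of depth $j$ has color~$\kappa(j)$.
\end{compactitem}
For a set $Z$ of nodes, the model $\C(H,Z)$ on $F(H)$ makes $p_b$ true exactly in the vertices in~$Z$, and all other local atoms false.
\end{definition}

Each listed set has at least two vertices, and any two share at most one. So they are indeed the facets.

\begin{lemma}\label{lem:graph}
Let $\CK$ be orthodox. In $\C(H,Z)$, the proposition $\CK\phi_I$ is true in $X_u$ iff no node of $Z$ can be reached from $u$ along zero or more arcs with kinds in~$I$, traversed in either direction.
\end{lemma}
\begin{proof}
The formula $\tau_I$ is never false. It is defined in $X$ iff there are vertices $x_0\in X,x_1,\dots,x_m$ with $\chi(x_t)=\kappa(j_t)$ such that consecutive ones share a facet.

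Suppose such a walk starts on a tail of kind~$i$, at depth~$j$. Then each $x_t$ lies on this tail at depth $j+j_t$. Indeed, the only $c$-vertex adjacent to $z_e$ is the next vertex of its tail. A vertex of positive depth is adjacent only to tail vertices, whose colors determine whether the depth goes up or down by one. Finally, $j_t\ge1$ for $t\ge1$.

As $j_m=k+2$ is the largest depth, it follows that $x_0=z_e$ and that $x_m$ is the last vertex of the tail. The walk thus traverses every tail edge in the direction away from~$z_e$. In particular it steps from depth $i+1$ to depth~$i$, so $i\in I$. Conversely, if $i\in I$, a walk from $z_e$ exists: follow the tail, and perform each other zigzag by retracing an edge.

The first edge of a tail has no $b$-vertex, and all formulas are defined in full facets. Therefore $U:=\dom\phi_I$ consists of the facets $X_u$ and the connecting facets of arcs with kinds in~$I$.

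We check that $\phi_I$ is closed, using Lemma~\ref{lem:E}.1. Every $X\in U$ has $\Gamma(X)\subseteq\chi(X)$, so $U\subseteq\dom\EK\phi_I$. A connecting facet outside $U$ contains the $\Gamma$-vertex~$z_e$, which lies in no facet from~$U$. A tail edge $X$ contains a vertex of positive depth, which lies in no facet from $U$ either. If $\Gamma(X)\subseteq\chi(X)$, this is a $\Gamma$-vertex, because $|\Gamma(X)|\ge2=|X|$. Hence $\dom\EK\phi_I=U$.

By orthodoxy and Lemma~\ref{lem:E}.3, $\CK\phi_I$ is true in $X_u$ iff $X_u$ is $\phi_I$-safe in~$U$. Distinct facets in $U$ meet only in nodes and in vertices~$z_e$, all of which are $\Gamma$-vertices. The formula $\phi_I$ is false in exactly those facets from $U$ that contain a node of~$Z$. The claim follows.
\end{proof}

\paragraph*{Labels and words}
Let $I=\{i_0<\dots<i_{g-1}\}$ with $1\le g<k$, and let $N\ge1$. The set of \emph{labels} is $\Lambda:=\{0,1,\dots,N,\infty\}$. Labels $t,t'$ are \emph{$i$-compatible} if
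\begin{compactitem}
\item $t=t'$, or
\item $i\notin I$, or
\item $\{t,t'\}=\{j,j+1\}$ for an integer $j$ with $i=i_{j\bmod g}$.
\end{compactitem}
\emph{Words} are non-empty finite sequences of kinds. We write $t\xrightarrow{w}t'$ if one can pass from $t$ to $t'$ by reading $w$ and moving, at each letter~$i$, to an $i$-compatible label. A word is \emph{$I$-free} if it has a letter outside~$I$. It is \emph{$I$-poor} if its letters form a proper subset of~$I$.

We need an invariant of words that does not refer to~$I$. Let the letters of $w$ form the set $J=\{j_0<\dots<j_{q-1}\}$. A \emph{run} of $J$ is a word $j_xj_{x+1}\dots j_{x+y-1}$ with $0\le x<q$ and $1\le y\le q$, where indices are taken modulo~$q$. The \emph{signature} of $w$ consists of~$J$, the set of runs of $J$ that are subsequences of~$w$, and the set of those that are subsequences of the reverse of~$w$. Subsequences need not be contiguous.

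\begin{lemma}\label{lem:words}
The following hold for all $I$ and $N$ as above.
\begin{compactenum}
\item Always $t\xrightarrow{w}t$. If $w$ is $I$-free, then $t\xrightarrow{w}t'$ for all $t,t'\in\Lambda$.
\item If $w$ is $I$-poor and $t\xrightarrow{w}t'$, then $t=t'=\infty$, or both are finite and $|t-t'|<g$. Two $I$-poor words with the same signature define the same relation on~$\Lambda$.
\item The words with all letters in $I$ have at most $128^g$ signatures.
\end{compactenum}
\end{lemma}
\begin{proof}
For item~1, keep the label unchanged, except possibly at one letter outside~$I$.

For item~2, let $J\subsetneq I$ be the set of letters of~$w$. The label $\infty$ is related only to itself. For finite $t<t'$, let $v:=i_{t\bmod g}\dots i_{(t'-1)\bmod g}$, a word of length $t'-t$. Then $t\xrightarrow{w}t'$ iff $v$ is a subsequence of~$w$, and $t'\xrightarrow{w}t$ iff $v$ is a subsequence of its reverse. Either condition requires all letters of $v$ to be in~$J$. In that case $v$ has fewer than $g$ letters, since any $g$ consecutive letters of $v$ exhaust~$I$. Its letters are then distinct and consecutive in the cyclic order of~$I$, hence in that of~$J$. So $v$ is a run of~$J$, and the signature decides both conditions.

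For item~3, there are at most $2^g$ choices of~$J$. Let $y(x)$ be the length of the longest run that starts with $j_x$ and is a subsequence of~$w$. These numbers determine which runs are subsequences. Deleting the first letter of a run shows $y(x+1)\ge y(x)-1$. So the numbers $x+y(x)$, for $0\le x<q$, form a non-decreasing sequence in~$[2q]$. There are at most $\binom{3q-1}{q}\le8^g$ such sequences. The same bound holds for the reverse of~$w$, and $2^g\cdot8^g\cdot8^g=128^g$.
\end{proof}

Thus a free word loses all information about the label, and a poor word changes the label only a little. The next lemma shows that, for most~$I$, these are the only words that matter.

\begin{definition}[Substitutes]
Let $L$ be a set of tuples of words, all with the same number of entries. A tuple $\bar w'$ is an \emph{$I$-substitute} for $\bar w$ if each entry $w'_j$ is either $I$-free, or $I$-poor with the same signature as~$w_j$. The set $L$ \emph{needs} $I$ if some member of $L$ has no $I$-substitute in~$L$.
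\end{definition}

\begin{lemma}\label{lem:few}
Let $s\ge1$. If the tuples in $L$ have at most $s$ entries, then $L$ needs at most $(s\cdot128^g)^{2^s}$ sets $I\subseteq[k]$ of size~$g$.
\end{lemma}
\begin{proof}
Put $Q:=s\cdot128^g$ and suppose that more than $Q^{2^s}$ sets are needed. For each of them choose $\bar w^I\in L$ with no $I$-substitute in~$L$. For any positive integer~$M$, a function on a set with more than $M^2$ elements is constant or injective on a subset with more than $M$ elements. Apply this successively, for each position~$j$, to the function sending $I$ to the signature of~$w^I_j$. We obtain a family $\mathcal I$ of more than $Q$ needed sets on which each of these functions is constant or injective. Classify each position accordingly as constant or injective.

At a constant position, the words $w^{I'}_j$ for $I'\in\mathcal I$ all have the same set of letters. Choose $I\in\mathcal I$ different from these at most $s$ sets. At an injective position, at most $128^g$ of the words $w^{I'}_j$ are not $I$-free, by Lemma~\ref{lem:words}.3. Since $|\mathcal I|>Q$, there is $I'\in\mathcal I$ such that $w^{I'}_j$ is $I$-free at every injective position. At every constant position, $w^{I'}_j$ has the signature of~$w^I_j$, and it is $I$-free or $I$-poor by the choice of~$I$. So $\bar w^{I'}$ is an $I$-substitute for~$\bar w^I$, a contradiction.
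\end{proof}

\paragraph*{Invariant relations on a tree}
Let $T$ be the $k$-graph whose underlying graph is a tree and in which each node has countably infinitely many incoming and outgoing arcs of each kind. Every isomorphism between finite subtrees of $T$ extends to an automorphism: work outwards, matching at each node the infinitely many unused arcs of each kind and direction. Every automorphism of $T$ induces an automorphism of the frame~$F(T)$.

We give each facet of $F(T)$ a \emph{sort} and an \emph{anchor}. The facets $X_u$ form one sort, and the anchor of $X_u$ is~$u$. An arc of kind $i$ from $u$ to $v$ contributes $k+6$ facets. Each has the anchor $(u,v)$, and its sort consists of $i$ and its place among these facets. There are $\sigma:=k(k+6)+1$ sorts. A facet is determined by its sort and anchor, and the induced automorphisms preserve sorts.

Let $\bar X=(X_0,\dots,X_m)$ be a tuple of facets with $m\le r$, and let $S(\bar X)$ be the least subtree of $T$ containing their anchors. Its \emph{key nodes} are the anchor nodes and the nodes of degree at least three. There are at most $2r+2$ anchor nodes, and they include all leaves, so there are at most $4r+2$ key nodes. These divide $S(\bar X)$ into at most
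\[s:=4r+1\]
\emph{segments}. The \emph{skeleton} of $\bar X$ is the abstract tree of key nodes and segments, together with the sort of each $X_j$ and the location of its anchor. Up to isomorphism there are at most $c_r\sigma^{r+1}$ skeletons, where $c_r$ depends only on~$r$.

Fix one representative of each isomorphism class, number and direct its edges, and identify the skeleton of each tuple with its representative. Reading the kinds along the segments, regardless of the directions of the arcs, gives a tuple of words~$\bar w(\bar X)$. For $\Diamond\in\MM$ and a skeleton~$\Sigma$, let
\[
L(\Diamond,\Sigma):=\{\bar w(\bar X)\mid\bar X\in R_\Diamond\text{ in the frame }F(T)\text{, and $\bar X$ has skeleton }\Sigma\}.
\]
These sets do not depend on $I$, on $N$, or on a valuation.

Given $I$ and~$N$, call a labeling of the nodes of a subtree \emph{legal} if the ends of every arc of kind $i$ have $i$-compatible labels. Working outwards from any node, choose a legal labeling $h$ of $T$ with the following property:
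\begin{itemize}
\item[$(*)$] for every node~$u$, kind~$i$, and label $t$ that is $i$-compatible with~$h(u)$, infinitely many incoming and infinitely many outgoing arcs of kind $i$ join $u$ to nodes labeled~$t$.
\end{itemize}

\begin{lemma}\label{lem:realize}
Let $h'$ be a legal labeling of a finite subtree $S$ containing the anchor of a facet~$Y$. Let $X$ have the sort of~$Y$, and let $h$ label the anchor of $X$ as $h'$ labels that of~$Y$. Then $T$ has an automorphism $\gamma$ with $\gamma Y=X$ and $h(\gamma u)=h'(u)$ for all nodes $u$ of~$S$.
\end{lemma}
\begin{proof}
Map the anchor of $Y$ to that of~$X$. Extend the map to $S$ one arc at a time, using $(*)$ to find an unused arc with the required kind, direction, and label at its other end. The resulting isomorphism of finite subtrees extends to an automorphism.
\end{proof}

Call two facets \emph{$\rho$-alike} if they have the same sort and the $h$-labels of corresponding anchor nodes are either equal or both at least~$\rho$. Here $\infty$ exceeds every integer. Put $\rho_d:=1+dsg$.

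\begin{lemma}\label{lem:alike}
Suppose that no set $L(\Diamond,\Sigma)$ with $\Diamond\in\MM$ needs~$I$. Then, in $\C(T,h^{-1}(0))$, any two $\rho_d$-alike facets satisfy the same formulas of $\LL(\MM)$ of modal depth at most~$d$.
\end{lemma}
\begin{proof}
The sort of a facet determines its colors and which of its anchor nodes, if any, it contains. So $1$-alike facets agree on atoms. The boolean cases are immediate.

Assume the claim for~$d$. Let $X_0$ and $X'_0$ be $\rho_{d+1}$-alike, and let $\Diamond(\theta_1,\dots,\theta_m)$ hold in~$X_0$, where all $\theta_j$ have depth at most~$d$. By symmetry it suffices to show that it holds in~$X'_0$.

Take $\bar X=(X_0,\dots,X_m)\in R_\Diamond$ with each $\theta_j$ true in~$X_j$. Let $\Sigma$ be its skeleton and $\bar w:=\bar w(\bar X)$. The labeling $h$ induces a labeling $\lambda$ of the nodes of~$\Sigma$, and $\lambda(x)\xrightarrow{w_j}\lambda(y)$ holds for the $j$th edge $(x,y)$ of~$\Sigma$. Since $L(\Diamond,\Sigma)$ does not need~$I$, there is $\bar Y\in R_\Diamond$ with skeleton $\Sigma$ such that $\bar w':=\bar w(\bar Y)$ is an $I$-substitute for~$\bar w$. By items 1 and~2 of Lemma~\ref{lem:words},
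\begin{equation}\label{eq:edges}
\lambda(x)\xrightarrow{w'_j}\lambda(y)\qquad\text{for every $j$, where $(x,y)$ is the $j$th edge of }\Sigma.
\end{equation}
Call the $j$th edge free or poor according to whether $w'_j$ is $I$-free or $I$-poor. If the anchor of $X_0$ has two nodes, they are joined by an edge of~$\Sigma$, the \emph{base edge}. Its word in both $\bar w$ and $\bar w'$ is the single kind recorded in the sort of~$X_0$.

We now adapt $\lambda$ to~$X'_0$. For each node $x$ of $\Sigma$ in the anchor of~$X_0$, let $t_x$ be the label of the corresponding anchor node of~$X'_0$. Let $W_x$ be the set of nodes of $\Sigma$ reachable from $x$ along zero or more poor edges other than the base edge. If there are two such sets, they lie on opposite sides of the base edge and so are disjoint. Whenever $t_x\ne\lambda(x)$, relabel all nodes of $W_x$ with~$t_x$. Call the result~$\lambda'$.

The labeling $\lambda'$ still satisfies~\eqref{eq:edges}. The base edge now carries the labels of the anchor of~$X'_0$, which are compatible. Free edges impose no constraint. For any other poor edge, either neither end was relabeled or both ends received the same label.

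Moreover, wherever $\lambda$ and $\lambda'$ differ, both are at least~$\rho_d$. Indeed, if $t_x\ne\lambda(x)$, then both of these labels are at least~$\rho_{d+1}$. By~\eqref{eq:edges} and Lemma~\ref{lem:words}.2, the old labels in $W_x$ are then at least $\rho_{d+1}-sg=\rho_d$.

Since $\lambda'$ satisfies~\eqref{eq:edges}, it extends along the segments to a legal labeling of~$S(\bar Y)$. Lemma~\ref{lem:realize} gives an automorphism $\gamma$ with $\gamma Y_0=X'_0$ such that the anchor of each $\gamma Y_j$ is labeled according to~$\lambda'$. Thus $\gamma Y_j$ and $X_j$ are $\rho_d$-alike, and $\theta_j$ holds in $\gamma Y_j$ by the induction hypothesis. By invariance, $\gamma\bar Y\in R_\Diamond$. Hence $\Diamond(\theta_1,\dots,\theta_m)$ holds in~$X'_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $s=4r+1$, put
\[
\mu:=2\cdot128^{2^s},\qquad\varepsilon:=\frac1{4(\mu+2)},\qquad g:=\Bigl\lfloor\frac{n-10}{\mu+2}\Bigr\rfloor,\qquad k:=\mu g.
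\]
The number of sets $I\subseteq[k]$ of size $g$ is
\[\binom kg\ge\mu^g=2^g\cdot128^{g2^s}.\]
By Lemma~\ref{lem:few}, the number of those needed by some $L(\Diamond,\Sigma)$ is at most
\[|\MM|\cdot c_r\sigma^{r+1}s^{2^s}\cdot128^{g2^s}.\]
For fixed~$r$, the factor $c_r\sigma^{r+1}s^{2^s}$ is polynomial in~$g$. So there is $n_0$, depending only on~$r$, such that for $n\ge n_0$ we have $g\ge1$, this factor is less than~$2^{g/2}$, and $|\MM|\le2^{\varepsilon n}\le2^{g/2}$. Hence some $I$ of size $g$ is needed by no $L(\Diamond,\Sigma)$. Take $\phi:=\phi_I$, whose size is $(\mu+2)g+10\le n$.

Let $\theta\in\LL(\MM)$ have modal depth~$d$. Put $N:=\rho_d$ and choose $h$ as above. Since some kind is outside~$I$, property $(*)$ provides nodes $u,v$ with $h(u)=N$ and $h(v)=\infty$. The full facets $X_u$ and $X_v$ are $\rho_d$-alike. By Lemma~\ref{lem:alike}, they agree on $\theta$ in the countable model $\C(T,h^{-1}(0))$.

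By $(*)$, arcs with kinds in $I$ lead from $u$ through the labels $N,N-1,\dots,0$. From $v$ such arcs lead only to nodes labeled~$\infty$. By Lemma~\ref{lem:graph}, $\CK\phi$ is true in $X_v$ but not in~$X_u$. So the equivalence fails in one of these two facets.

For the last claim, let $H$ be the finite $k$-graph with nodes $\Lambda\times\{0,1\}$ and one arc of kind $i$ from $(t,\delta)$ to $(t',1-\delta)$ whenever $t,t'$ are $i$-compatible. Let $Z:=\{0\}\times\{0,1\}$. Map each node of $T$ to its label and the parity of its distance from a fixed node. This sends arcs to arcs of the same kind. By $(*)$, it maps the arcs at each node onto the arcs at its image. It is surjective because $H$ is connected.

The induced map from $\C(T,h^{-1}(0))$ to $\C(H,Z)$ preserves colors and atoms. It is surjective on facets, and it maps the facets containing a vertex onto those containing its image. In both models, distinct facets share at most one vertex. Its graph on facets is therefore a bisimulation. If $\LL(\MM)$ is bisimulation invariant, the images of $X_u$ and $X_v$ agree on~$\theta$. By Lemma~\ref{lem:graph} applied to~$H$, the proposition $\CK\phi$ is true in exactly one of them.
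\end{proof}

\begin{corollary}\label{cor:class}
The language $\LL_\Gamma$ translates into $\LL(\MM)$ for some finite set $\MM$ of relational modalities iff $\Gamma$ is not critical. For critical~$\Gamma$ and fixed $A$ and~$r$, the least number of relational modalities of arity at most $r$ that suffices for all formulas of $\LL_\Gamma$ of size at most $n$ is~$2^{\Theta(n)}$.
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:upper} with Theorem~\ref{thm:main} for $\Cit$ or~$\Cfp$. A finite $\MM$ has bounded arity and satisfies $|\MM|\le2^{\varepsilon n}$ for large~$n$.
\end{proof}

\begin{corollary}\label{cor:standard}
Let $\Gamma$ be critical, and let $\CK$ be $\Cit$ or any operator satisfying \textup{(Def)}, \textup{(Fix)}, and~\textup{(Ind)}. Then there is $\phi\in\localK$ such that no two-valued formula with individual, distributed, common, and common distributed knowledge expresses the truth of $\CK\phi$ in all full facets of all finite models.
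\end{corollary}
\begin{proof}
The operator is orthodox by Proposition~\ref{prop:laws}. As $A$ is finite, the target language has finitely many relational modalities, and it is bisimulation invariant.
\end{proof}

\begin{remark}\label{rem:laws}
None of the three laws can be dropped from Corollary~\ref{cor:standard}. The nowhere defined operator satisfies (Fix) and (Ind), the operator $\EK$ satisfies (Def) and~(Ind), and both translate. More interesting is \emph{unrestricted reachability}, which has the domain of $\EK f$ and is false in $X$ iff some path, with no restriction on its facets, leads from $X$ to a facet where $f$ is false. It satisfies (Def) and~(Fix), and its truth is expressed by $(\EK\phi)^{\bowtie}\land\neg\RK(\top,(\neg\phi)^\sharp)$. Figure~\ref{fig}.i shows that it violates (Ind) and that it is not orthodox.
\end{remark}

\section{Discussion and conclusion}\label{sec:discussion}

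For individual and distributed knowledge, the third truth value can be removed without adding modalities~\cite{source}. For iterated and fixed-point common knowledge we found the following.
\begin{compactitem}
\item For a single agent, for the fixed group of all agents, and in systems of two agents, finitely many relational modalities suffice.
\item For every other fixed group, and for the live agents in larger systems, no finite set suffices. With bounded arity, the number required grows exponentially with the size of the formulas.
\item Relativized common knowledge suffices in every case.
\end{compactitem}

For a critical group a modeler therefore has a choice. Unrestricted reachability keeps a translation into the usual two-valued language, but gives up the induction rule and the agreement with iterated mutual knowledge. An orthodox operator requires a target beyond finitely many relational modalities. That relativized common knowledge has two arguments does not explain its success, since Theorem~\ref{thm:main} allows any arity. It succeeds because it tests one argument along paths of unbounded length.

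Three questions remain open. For target languages that are not bisimulation invariant, our proof uses the automorphisms of an infinite complex, and we do not know whether the lower bound holds on finite complexes. Public announcements are not relational modalities, and we have not determined whether two-valued common knowledge with announcements admits a translation of all of~$\LL_\Gamma$. Finally, our complexes are built for the proof, and smaller target languages may suffice on the protocol complexes of a particular model of computation.

\end{document}
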